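# Heavy-Tailed Noise and the Doubly Exponential Limit of Private Communication with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Guha showed that a lossy bosonic channel supports private communication at a loss unlimited rate when Alice has noiseless classical feedback and Eve's copy of its first round is slightly noisy. For non-Gaussian noise, their error bound is exponential in the blocklength $n$. We find how far it can be improved, for i.i.d. noise and a constraint on the expected photon number. Suppose the noise is a mixture of Fock states $|j\rangle$ with probabilities of order $(j+1)^{-s}$, where $s>1$. At every positive rate below the feedback capacity, the optimal error probability is then $\exp(-\beta^{(1-\nu)n+o(n)})$. Here $\nu$ is the least fraction of the rounds in which the chosen equipment can carry the message using the whole photon budget. Heterodyne detection gives $\beta=s$, and no quantum transmitter or receiver gives a larger base. Homodyne detection gives the same base for $s\le2$, but only $\beta=\frac14\big(2s-1+\sqrt{(2s-1)^2+16}\big)<s$ for $s>2$. For laser light and arbitrary noise of bounded mean photon number, the best possible guarantee has base $2$. In every case the leakage to Eve can be made arbitrarily small.

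## I. Introduction

We study how reliably a private message can be sent over a lossy bosonic channel whose noise need not be Gaussian. The model is that of Ding and Guha [1]. Bob has a noiseless classical feedback link to Alice, and Eve overhears it perfectly except in the first round. Using the Schalkwijk–Kailath scheme [2], they obtain a doubly exponential decay of the error probability for thermal noise, which they improve to a tower of exponentials by the method of Gallager and Nakiboğlu [3]. For general noise of finite variance they use Chebyshev's inequality, and their bound becomes singly exponential. This leaves open how much of the loss is due to the noise and how much to the protocol.

We show that doubly exponential decay survives for all noise of finite mean photon number, and indeed for all noise with some finite positive moment. The tower does not survive. For noise with power-law photon statistics, we determine the exact growth rate of $\ln(1/p_e)$ at every positive rate below capacity. The lower bound on $p_e$ covers all quantum strategies with classical feedback. The base of the double exponential depends on the receiver, and homodyne detection becomes suboptimal exactly when the noise has finite energy. Our protocol also meets the trace-distance privacy criterion, which was left open in [1].

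The closest earlier work is [3], which gives upper and lower bounds for classical Gaussian noise. The fraction $\nu$, and the split into a transmission phase and a correction phase, come from there. Correcting rare errors with very strong signals is an idea found in [2]–[5]. For non-Gaussian noise, the feedback error bounds we know of are singly exponential [1], [6], [7, Remark 17.3], and we know of no matching upper and lower bounds even for classical channels. Our correction phase replaces the tentative decisions of [3] by a weight for each message. The weight is a test supermartingale in the sense of sequential statistics [8], up to normalization, and it also sets the signal energy. Drawing a one-time pad from the feedback is a standard idea [9], and [1] observes that its model supplies unlimited key.

## II. Main Result

In each of $n$ rounds Alice sends a mode $\hat a$, and Bob receives
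$$\hat b=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat f,\qquad 0<\eta<1 .$$
The mode $\hat f$ is in a fresh copy of a known state $\sigma$. Bob then sends classical feedback, which Alice receives exactly. They have private randomness and share nothing in advance.

Eve holds the complementary output, including a purification of $\sigma$. She hears the feedback exactly, except in round 1. In that round the feedback is a real number $Y$, and she gets the output $W$ of a fixed classical channel with $\sup\{I(Y;W):\mathbb E Y^2\le1\}<\infty$.

We fix a *class* of equipment, consisting of one transmitter and one receiver.

- The transmitter either uses *laser light* (coherent states chosen by a classical rule) or is *unrestricted*.
- The receiver is *homodyne*, *heterodyne* or *unrestricted*. The first two measure each mode as it arrives, and the homodyne angle may be chosen adaptively.

Unrestricted parties have quantum memory and may apply any quantum operation.

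The message $M$ is uniform on $D=\lceil2^{nR}\rceil$ values. The expected total number of photons sent is at most $nN_S$. Fix any sequence $\xi_n\in(0,\infty]$. Let $p^*(n,R)$ be the infimum of the error probability over protocols in the class with $I(M;\mathcal E)\le\xi_n$, where $\mathcal E$ comprises all of Eve's systems. Thus $\xi_n=\infty$ means that no privacy is required. Throughout, $\log$ has base 2, $\hat n$ is the photon number operator, $\tau_L$ is the thermal state of mean photon number $L$, and $g(L)$ is its entropy.

Let $C(N)$ be the feedback capacity of the class at $N$ photons per round, with no privacy requirement, and put
$$\varphi(t)=t\,C(N_S/t).$$
For $0<R<C(N_S)$ there is a unique $\nu\in(0,1)$ with $\varphi(\nu)=R$. Moreover, $\varphi<R$ to the left of $\nu$ and $\varphi>R$ to the right of it (see the Appendix).

For $s>1$, let $\lambda_s$ be the positive root of $\lambda^2=(s-\frac12)\lambda+1$, and define
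$$\beta(s)=\begin{cases}\min\{s,\lambda_s\}&\text{for the homodyne receiver},\\ s&\text{for the other two receivers.}\end{cases}$$
Note that $\lambda_s<s$ if and only if $s>2$.

**Theorem 1.** *Fix a class, a rate $0<R<C(N_S)$ and a number $s>1$. Write $E_n=\frac1n\log\ln\big(1/p^*(n,R)\big)$.*

*(a) If $\operatorname{tr}[\sigma(\hat n+1)^{s-1}]<\infty$, then $\liminf_n E_n\ge(1-\nu)\log\beta(s)$.*

*(b) If $\sigma\ge c\,(\hat n+1)^{-s}$ for some $c>0$, then $\limsup_n E_n\le(1-\nu)\log\beta(s)$.*

*In particular, if $\sigma=\sum_jp_j|j\rangle\langle j|$ and $p_j(j+1)^s$ is bounded above and away from zero, then*
$$p^*(n,R)=\exp\big(-\beta(s)^{(1-\nu)n+o(n)}\big).$$

*Proof.* The last claim follows from (b), together with (a) applied to every $s'\in(1,s)$. We first prove (a).

**Induced Channel.** Suppose Alice sends the coherent state of amplitude $x$, at a cost of $|x|^2$ photons. Bob uses homodyne detection if his class requires it, and heterodyne detection otherwise. After rescaling he sees
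$$Y=x+Z\in\mathbb R^d,$$
with $d=1$ or $d=2$ respectively, and with i.i.d. noise $Z$. Put $\alpha=2(s-1)$. The hypothesis gives
$$\mu:=\mathbb E(1+|Z|)^\alpha<\infty, \tag{1}$$
as shown in the Appendix.

Fix $\nu'\in(\nu,1)$, $\epsilon\in(0,1-\nu')$ and $\delta\in(0,d)$. Let $\beta>1$ be the largest number such that
$$\beta\le1+\frac\alpha2,\qquad \beta^2\le\frac{\alpha+\delta}2\,\beta+1. \tag{2}$$
As $\delta\uparrow d$, we have $\beta\to\beta(s)$.

Round 1 will be used to establish a key. The other rounds carry a uniform ciphertext $J\in\mathbb Z_D$ in three phases, of lengths
$$n_1=\lfloor\nu'n\rfloor,\qquad n_2=\lceil\epsilon n\rceil,\qquad n_3=n-1-n_1-n_2 .$$

**Codebooks.** Choose $N'<N_S$ with $\nu'C(N'/\nu')>R$. Phase 1 uses any protocol in the class that carries $J$ in $n_1$ rounds, with at most $nN'$ expected photons and error probability $p_1\to0$.

Phase 2 uses words $c_0=0,c_1,\dots,c_{D-1}$ in $\{0,\dots,q-1\}^{n_2}$ whose pairwise Hamming distances exceed $n_2/2$. Greedy selection gives at least $(\sqrt q/2)^{n_2}$ such words, so a constant $q$ suffices.

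**Encoding and Decoding.** After phase 1, Bob feeds back his estimate $\hat J$. In phase 2, Alice sends the real amplitudes $h\,c_{J-\hat J}$, where $h$ is a constant. This costs at most $p_1n_2q^2h^2=o(n)$ expected photons.

Bob rounds each received value to the nearest symbol, decodes to the nearest word, corrects $\hat J$, and feeds back the result. An error requires $|Z|\ge h/2$ in more than $n_2/4$ rounds. Its probability is therefore at most $2^{n_2}\big(\mu(2/h)^\alpha\big)^{n_2/4}$. For any prescribed constant $\Lambda$, we can choose $h$ to make this at most $e^{-\Lambda n}$.

In phase 3 both parties keep weights $w_j\ge1$ for $j\in\mathbb Z_D$. Initially $w_{\hat J}=1$ and all other weights equal $e^{\Lambda n}$, so $\mathbb Ew_J\le2$. Put $\Gamma=4nD$ and $\mu'=\mu\,(1+\frac d{d-\delta})$, and fix a unit vector $\mathbf u\in\mathbb R^d$. Each round has three steps.

1. Rank the indices from $1$ to $D$ in order of increasing weight, breaking ties by a fixed rule. Bob draws independent points $U_j$ uniformly from the unit ball and includes them in the preceding feedback. Define
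$$A_j=\sqrt{w_j}/\Gamma,\qquad x_j=A_j\big(3\,\mathrm{rank}(j)\,\mathbf u+U_j\big).$$
2. Alice sends $x_J$, and Bob feeds back his outcome $Y$.
3. Put $r_j=1+|Y-x_j|$ and $A_{jk}=\max\{A_j,A_k\}$. Both parties compute the scores and new weights
$$S_{jk}=r_j^\alpha\max\{1,A_{jk}/r_k\}^\delta,\qquad w_j'=w_j\Big(1+\frac1{nD\mu'}\sum_{k\ne j}S_{jk}\Big).$$

At the end, Bob outputs an index of least weight.

The score $S_{jk}$ counts two events as evidence against $j$: that $Y$ is far from $x_j$, and that $Y$ is unexpectedly close to $x_k$. The ranks ensure that
$$|x_j|\le\sqrt{w_j}/n,\qquad |x_j-x_k|\ge A_{jk}\quad(j\ne k). \tag{3}$$
For the second inequality, if $j$ ranks above $k$, then $|x_j|\ge A_j(3\,\mathrm{rank}(j)-1)$ and $|x_k|\le A_j(3\,\mathrm{rank}(j)-2)$.

**Error Analysis.** We show that the true weight stays small on average, while all weights but one grow along every sample path.

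Condition on $J=j$ and on the current weights. Then $r_j=1+|Z|$ and $r_k\ge|Z+x_j-x_k|$. Condition further on $Z$ and on the point $U$ of the lower-ranked of $j$ and $k$. The vector $Z+x_j-x_k$ is now uniform on a ball of radius $A_{jk}$. The average of $|z|^{-\delta}$ over a unit ball is largest when the ball is centred at the origin, where it equals $d/(d-\delta)$. Hence the conditional mean of $S_{jk}$, given $J=j$ and the weights, is at most $\mu'$.

Each round therefore multiplies $\mathbb Ew_J$ by at most $1+1/n$, and so
$$\mathbb Ew_J\le6\quad\text{throughout phase 3.} \tag{4}$$
By (3), this phase costs at most $6/n$ expected photons. The whole protocol thus meets the photon constraint for large $n$.

Now fix two indices. Let $a\ge a'\ge0$ be the natural logarithms of their weights, and define
$$V=\beta a+a'=\max\{\beta a+a',\ \beta a'+a\}.$$
The larger of their two scales is $A=e^{a/2}/\Gamma$. Let $r$ be the smaller of their two values $r_j,r_k$. By (3), the other value is at least $A/2$. Put
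$$t=\min\{\ln r,\ a/2\}\in[0,a/2],\qquad u=\alpha t,\qquad v=\frac{\alpha a}2+\delta\Big(\frac a2-t\Big).$$
The score of the nearer index against the other is at least $e^u$. The score of the farther index is at least
$$(A/2)^\alpha\max\{1,A/r\}^\delta\ge(2\Gamma)^{-\alpha-\delta}e^v .$$
So one log-weight increases by at least $u-\Delta$ and the other by at least $v-\Delta$, where
$$\Delta=\ln(nD\mu')+(\alpha+\delta)\ln(2\Gamma)=O(n).$$
The constant in this $O(n)$ does not depend on $\Lambda$. Whichever index receives $v$, the new value of $V$ satisfies
$$V'\ge\beta a'+a+u+\beta v-(\beta+1)\Delta .$$

We claim that $u+\beta v\ge(\beta^2-1)a$. The left side is affine in $t$, so it is enough to check the endpoints. At $t=0$ the claim is the second inequality in (2), and at $t=a/2$ it is the first. We conclude that
$$V'\ge\beta V-(\beta+1)\Delta .$$

Initially $V\ge\Lambda n$ for every pair. Choose $\Lambda$ so that $\Lambda n\ge\frac{\beta+1}{\beta-1}\Delta+\beta+1$. After $n_3$ rounds, every pair has $V\ge(\beta+1)\beta^{n_3}$, and so contains a weight of at least $\exp(\beta^{n_3})$. If Bob errs, then $w_J$ is the larger weight in some pair. By (4) and Markov's inequality,
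$$p_e\le6\exp(-\beta^{n_3}).$$
Letting $\nu'\downarrow\nu$, $\epsilon\downarrow0$ and $\delta\uparrow d$ gives the exponent in (a).

**Privacy Analysis.** In round 1 Alice sends the vacuum. Bob discards his mode and feeds back a number $Y$ that is uniform on $[0,1]$. Its base-$D$ digits $K_1,K_2,\dots$ are independent and uniform, so
$$\sum_iI(K_i;W)\le I(Y;W)<\infty .$$
Some digit $K=K_i$ therefore has $I(K;W)\le\xi_n$, and we fix this $i$ as part of the protocol.

Alice sets $J=M+K \bmod D$, and Bob subtracts $K$ from his final estimate. Apart from $W$, Eve's systems depend on $(M,Y,W)$ only through $J$. Hence
$$I(M;\mathcal E)\le I(M;JW)\le\log D-H(K|W)=I(K;W)\le\xi_n .$$
This proves (a).

**Lower Bound for All Receivers.** We turn to (b), where privacy plays no role. Fix $\nu'\in(0,\nu)$ and put $m=\lfloor\nu'n\rfloor$. By (9) in the Appendix, there is an $\epsilon_0>0$ with the following property for all large $n$:

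($*$) Every $m$-round protocol in the class, with $D$ messages and at most $nN_S$ expected photons, has error probability at least $\epsilon_0$.

The hypothesis implies that $\sigma$ contains a thermal component at every scale. For $L\ge1$,
$$\langle j|\tau_L|j\rangle=L^{-1}(1+1/L)^{-(j+1)}\le L^{-1}e^{-(j+1)/2L}\le c_sL^{s-1}(j+1)^{-s},$$
where $c_s$ depends only on $s$. So there is a constant $c_1>0$ with
$$\sigma\ge c_1L^{1-s}\tau_L\qquad\text{for all }L\ge1. \tag{5}$$

A large thermal component hides the input. Let the environment be $\tau_L$ with $(1-\eta)L=1+T$ and $T>0$. Let the input have mean photon number at most $N$, and let it be arbitrarily correlated with a system $Q$ whose state is $\rho_Q$. We claim that the joint output is within trace distance
$$\sqrt{(N+1)/T} \tag{6}$$
of $\tau_T\otimes\rho_Q$.

Indeed, this channel is pure loss followed by a Gaussian displacement of variance $1+T$. A Gaussian displacement of unit variance is the same as heterodyning and preparing the coherent state at the outcome $z$. So the output is $|z+G\rangle$, where $\mathbb E|z|^2\le N+1$ and $G$ is an independent complex Gaussian with $\mathbb E|G|^2=T$. For fixed $z$, the laws of $z+G$ and $G$ are within total variation distance $|z|/\sqrt T$. Averaging over $z$ proves the claim.

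Take any $n$-round protocol in the class. Put $P_m=1$, and for $i>m$ define
$$T_i=\frac{n^4(nN_S+1)}{P_{i-1}},\qquad L_i=\frac{1+T_i}{1-\eta},\qquad P_i=c_1L_i^{1-s}P_{i-1}\le1 .$$
Consider the *modified run*, in which the environment in each round $i>m$ is $\tau_{L_i}$. By (5) and complete positivity, the true state after round $i$ is at least $P_i$ times the modified state. In the modified run, the input in round $i$ therefore has mean photon number at most $nN_S/P_{i-1}$.

Apply (6), with $Q$ consisting of the message and Bob's memory. It shows that replacing the $i$th received mode by an independent $\tau_{T_i}$ changes their joint state by at most $n^{-2}$. Summing over rounds, the modified run is within $1/n$ of one in which Bob ignores Alice after round $m$ and simulates these thermal inputs himself. That is an $m$-round protocol in the class. By ($*$), the true error probability satisfies
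$$p_e\ge P_n(\epsilon_0-1/n).$$

Finally, $\ln(1/P_i)\le s\ln(1/P_{i-1})+O(\ln n)$. Hence $\ln(1/p_e)\le O(\ln n)\,s^{n-m}$. Letting $\nu'\uparrow\nu$ proves (b) whenever $\beta(s)=s$.

**Lower Bound for Homodyne Receivers.** It remains to treat homodyne detection with $s>2$. Put $\gamma=s-\frac12>1$ and $\lambda=\lambda_s$, so that $\gamma=\lambda-1/\lambda$.

Let Bob's *record* consist of his private randomness and his outcomes so far. Given the message and the record, his next rescaled outcome is $X+Z$, with $X$ and $Z$ independent. Here $X$ has the law of the chosen quadrature of Alice's input, and $Z$ is a multiple of the same quadrature of $\sigma$. This holds for any transmitter, and $\mathbb EX^2$ is at most the conditional mean photon number plus $\frac12$.

Each quadrature of $\tau_L$ is Gaussian with variance $(2L+1)/4$. Using (5) with $L=\lceil1+z^2\rceil$, we see that for every angle the density of $Z$ obeys
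$$f(z)\ge c_2(1+z^2)^{-\gamma}. \tag{7}$$

Put $\theta=\lambda/(\lambda+1)>\frac12$ and
$$F(p,q)=\min\{p^\theta q^{1-\theta},\ p^{1-\theta}q^\theta\}.$$
This function is symmetric, increasing, concave and homogeneous of degree one. We claim that for $p,q>0$ and real $x,x'$,
$$\int F\big(pf(y-x),\,qf(y-x')\big)\,dy\ \ge\ c_3\,F(p,q)^\lambda\,\omega^{1-\lambda}, \tag{8}$$
where $\omega=p(1+x^2)+q(1+x'^2)$ and $c_3>0$ is a constant.

By symmetry assume $p\le q$, and restrict the integral to $|y-x|\le1$. There $1+(y-x')^2\le4\omega/p$. By (7), the integrand is at least a constant times $F\big(p,\,q(p/\omega)^\gamma\big)$. Since $p\le q\le\omega$ and $\gamma>1$, the second argument is at most $p$. Therefore
$$F\big(p,\,q(p/\omega)^\gamma\big)=q^\theta p^{1-\theta}(p/\omega)^{\gamma\theta}=(p^\theta q^{1-\theta})^\lambda\,\omega^{1-\lambda},$$
where we used $\gamma\theta=\lambda-1$ and $\lambda(1-\theta)=\theta$. This proves (8). By concavity of $F$ and convexity of $\omega^{1-\lambda}$, it also holds for random inputs, with the output densities and $\omega$ replaced by their averages.

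Let $p_j^{(i)}$ be the density of Bob's record after $i$ rounds, given message $j$. After $m$ rounds, maximum likelihood decoding has error probability at most $D^{-1}\sum_{j<k}\int\min\{p_j^{(m)},p_k^{(m)}\}$. By ($*$), some pair $j,k$ has $\int\min\{p_j^{(m)},p_k^{(m)}\}\ge\epsilon_0/D$. For this pair define
$$\Psi_i=\int F\big(p_j^{(i)},p_k^{(i)}\big).$$
Since $F(p,q)\ge\min\{p,q\}$, we have $\Psi_m\ge\epsilon_0/D$.

Apply (8) at each record of length $i-1$. The photon constraint gives $\int\omega\le3+DnN_S$. Hölder's inequality then yields
$$\Psi_i\ge c_3\int F^\lambda\omega^{1-\lambda}\ge c_3\,\Psi_{i-1}^\lambda\,(3+DnN_S)^{1-\lambda}.$$
Thus $\ln(1/\Psi_i)\le\lambda\ln(1/\Psi_{i-1})+O(n)$, and so $\ln(1/\Psi_n)\le O(n)\lambda^{n-m}$.

Put $\Omega=\int\min\{p_j^{(n)},p_k^{(n)}\}$. Hölder's inequality gives $\Psi_n\le2^{1-\theta}\Omega^\theta$, and every decoder has $p_e\ge\Omega/D$. Hence $\ln(1/p_e)\le O(n)\lambda^{n-m}$. Letting $\nu'\uparrow\nu$ completes the proof. ∎

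## III. Discussion

The two lower bounds describe two ways in which the noise can cause an error. It can hide the signal in every late round, which gives the base $s$. It can also repeatedly place the outcome near the signal of the less likely message, which gives the base $\lambda_s$. A heterodyne outcome must hit that signal in a plane instead of on a line, and this makes the second event too rare to matter. Since $\nu\to0$ as $R\to0$, heterodyne detection strictly outperforms homodyne detection at low rates for power-law noise with $s>2$.

### A. Arbitrary Noise of Finite Energy

We now give the best guarantee that holds for all noise of a given energy, the non-Gaussian setting of [1]. Let $\mathcal S$ be the set of states with mean photon number at most $n_{\rm th}>0$, and put $\kappa=(1-\eta)n_{\rm th}$. Define
$$C_{\rm th}(N)=\begin{cases}\frac12\log\Big(1+\dfrac{4\eta N}{1+2\kappa}\Big)&\text{for the homodyne receiver},\\[2mm] g(\eta N+\kappa)-g(\kappa)&\text{for the unrestricted receiver}.\end{cases}$$
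The first expression is the rate of [1]. For $0<R<C_{\rm th}(N_S)$, let $\nu_{\rm th}$ solve $\nu_{\rm th}\,C_{\rm th}(N_S/\nu_{\rm th})=R$.

**Corollary 2.** *For laser light, either of these two receivers, and $0<R<C_{\rm th}(N_S)$,*
$$\inf_{\sigma\in\mathcal S}\liminf_nE_n=\inf_{\sigma\in\mathcal S}\limsup_nE_n=1-\nu_{\rm th}.$$

*Proof.* We first recall why $C\ge C_{\rm th}$ for every $\sigma\in\mathcal S$.

For the homodyne receiver, some quadrature of $\sigma$ has variance at most $(2n_{\rm th}+1)/4$. The induced noise then has variance at most $(1+2\kappa)/4\eta$, and the rate is achieved in [1, Sec. III-B].

For the unrestricted receiver, let $\rho$ be Bob's state when Alice sends the vacuum, and let $\kappa'\le\kappa$ be its mean photon number. Let $\mathcal G$ be a Gaussian displacement of variance $\eta N$. By the coding theorem for classical-quantum channels with a cost constraint [10], Gaussian modulation achieves the Holevo information $S(\mathcal G\rho)-S(\rho)$, where $S$ is the von Neumann entropy. Monotonicity of the relative entropy of $\rho$ with respect to $\tau_{\kappa'}$ under $\mathcal G$ gives
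$$S(\mathcal G\rho)-S(\rho)\ge g(\eta N+\kappa')-g(\kappa')\ge C_{\rm th}(N).$$

So $\nu\le\nu_{\rm th}$ in both cases. Theorem 1(a) with $s=2$ gives $\liminf E_n\ge1-\nu_{\rm th}$.

For the reverse inequality, fix $s>2$. Let $\pi$ be the state proportional to $(\hat n+1)^{-s}$, which has a finite mean photon number $\bar\pi$. For small $\epsilon>0$ take
$$\sigma=(1-\epsilon)\,\tau_{n_{\rm th}-\epsilon\bar\pi}+\epsilon\pi\in\mathcal S .$$
Let $B$ be the received mode or the homodyne outcome in a given round, and let $Q$ be Bob's memory before that round. Let $X$ be Alice's amplitude, projected on the measured quadrature in the homodyne case. Since $\sigma$ is phase invariant, $B$ depends on $(M,Q)$ only through $X$. Bob's information therefore grows by
$$I(M;B|Q)\le I(X;B)=H(B)-H(B|X),$$
where $H$ is the von Neumann or the differential entropy.

The first term is at most the entropy of the Gaussian output with the largest allowed second moment. By concavity of entropy, the second term is at least its value for the noise $\tau_{n_{\rm th}}$, minus $o(1)$ as $\epsilon\to0$. (The entropy produced by $\pi$ is at least that of the vacuum contribution.) Summing over rounds and applying Fano's inequality gives $C(N)\le C_{\rm th}(N)+o(1)$, uniformly in $N$. Hence $\nu\to\nu_{\rm th}$.

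Theorem 1(b) gives $\limsup E_n\le(1-\nu)\log s$. Now let $\epsilon\to0$ and then $s\downarrow2$. ∎

For thermal noise and homodyne detection, [1] obtains a tower of height about $(1-\nu_{\rm th})n$. An arbitrarily small admixture of $\pi$ reduces this to a double exponential. In the worst case, each of the last $(1-\nu_{\rm th})n$ rounds asymptotically only squares the error probability.

### B. Classical Channels

The proof also applies to the real additive channel $Y=X+Z$ with noiseless feedback and an expected power constraint. Suppose the density of $Z$ lies between two positive multiples of $(1+|z|)^{-\alpha-1}$, where $\alpha>0$, and put $s=1+\alpha/2$.

The error analysis uses only (1), which holds here for every exponent below $\alpha$. The homodyne lower bound uses only (7). For the other lower bound, (5) is replaced by the fact that the density dominates a constant times $L^{1-s}$ times the Gaussian density of variance $L$. The capacity is $O(\log(2+N))$, so $\nu$ is defined as before.

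The optimal base is therefore $\min\{s,\lambda_s\}$. It equals $3/2$ for Cauchy noise, and $1+\sqrt2$ for Student's $t$ noise with three degrees of freedom.

### C. Communication Model

The leakage bound $\xi_n$ has no effect on the error exponent. By Pinsker's inequality, Eve's state given any one message is within trace distance $\sqrt{D\xi_n}$ of her average state. Taking $\xi_n=o(1/D)$ therefore gives the trace-distance criterion for every message. Because of the one-time pad, all messages also have the same error probability and the same expected energy.

Like the schemes in [1]–[5], ours relies on exact feedback and on rare signals of very large amplitude. It also keeps exponentially many weights, so we make no claim of practicality. Part (b) of the theorem assumes an operator inequality, and we do not claim it for noise states with coherences on the basis of their photon statistics alone. Finally, for unrestricted transmitters the theorem expresses $\nu$ through the feedback capacity $C$, which we have not evaluated.

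## Appendix: The Capacity Function and the Noise Moments

**The function $\varphi$.** The capacity $C$ is nondecreasing, and it is concave by time sharing. A mode of mean photon number $N$ raises Bob's information about the message by at most twice its entropy, so $C(N)\le2g(N)$. It follows that $\varphi$ is concave, continuous and nondecreasing on $(0,\infty)$, with $\varphi(0^+)=0$ and $\varphi(1)=C(N_S)$. Such a function is strictly increasing until it reaches its supremum. This gives the stated properties of $\nu$.

**A finite-length converse.** Consider an $m$-round protocol in the class with $D$ messages, at most $nN_S$ expected photons, and error probability $p_e$. Independent repetitions of it form a discrete memoryless channel with an input cost. The uniform input has cost at most $nN_S$. By Fano's inequality, its mutual information is at least $(1-p_e)\log D-1$. Shannon's coding theorem with a cost constraint then produces protocols in the same class at that rate per $m$ rounds. Hence
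$$(1-p_e)\log D-1\le m\,C(nN_S/m)=n\,\varphi(m/n). \tag{9}$$
If $m\le\nu'n$ with $\nu'<\nu$, this gives $p_e\ge1-\varphi(\nu')/R-1/(nR)$, which proves ($*$).

**Proof of (1).** When Alice sends the vacuum, Bob's photon number is a binomial thinning of the photon number of $\sigma$. Its distribution $(q_j)$ therefore has a finite moment of order $s-1$. The modulus of the heterodyne outcome $z$ depends only on this distribution, and
$$\mathbb E|z|^{2(s-1)}=\sum_j\frac{q_j}{j!}\int_0^\infty t^{\,j+s-1}e^{-t}\,dt=O\Big(\sum_jq_j(j+1)^{s-1}\Big)<\infty .$$
The real part of $z$ is distributed as the homodyne outcome plus an independent Gaussian, so the homodyne moment is finite too. A coherent input of amplitude $x$ shifts either outcome by $\sqrt\eta\,x$. Dividing by $\sqrt\eta$ gives the induced channel and (1).
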